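# Which distances can compare mean networks? Rigidity of the edit distance in network ANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network ANOVA of Fraiman and Fraiman rejects when groups of networks lie closer to their own mean networks than the pooled sample does. We ask which distances can be used in this one-sided test when links may be dependent. For a continuous pseudometric that does not vanish on binary networks, the power tends to zero against some fixed alternative unless the groups are asymptotically equal in size and the distance is a weighted edit distance on binary networks. For norms, these two conditions are also sufficient for consistency. For Lipschitz distances we prove a stability theorem that does not depend on the number of nodes. If the limiting statistic for two equal groups has the wrong sign by at most $\varepsilon$, then on binary networks the distance is within $O(\sqrt\varepsilon\log(1/\varepsilon))$ of a weighted edit distance, and this order is optimal. We also treat networks with a prescribed number of links, and show that every nonzero distance fails on weighted networks. On enough nodes, the Frobenius and spectral norms fail even when links are independent.

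**Keywords:** Statistics of networks, ANOVA test, edit distance, stability.

## 1. Introduction

A comparison of samples of brain networks often starts with the choice of a distance. Many are available, and they emphasise different features of a network [3, 4]. The choice is usually regarded as a matter of modelling.

Fraiman and Fraiman [1] proposed an ANOVA test for the equality of mean networks. Their construction is unusual in that it takes unsquared distances around the *arithmetic* mean, although such distances are minimised by a median. They work with the edit distance. They state without proof that their results hold for other metrics, and they allow weighted networks and unequal groups.

Here we ask for which distances this construction works. We find that the edit distance is forced, up to a weight on each link. Any other distance on binary networks gives the statistic the wrong sign for some pair of populations, and we determine the optimal general lower bound on the size of this error.

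The answer is quite different for related procedures. Tests based on pairwise distances compare whole distributions, and have the right sign for every metric of negative type [6, 7]. Fréchet ANOVA [5] changes the centre together with the metric. The tests of [2] compare arithmetic means, but in a fixed Euclidean geometry.

The closest results that we know characterise Bregman divergences as the losses minimised by the mean [8, 9, 10] or, up to a change of variables, as those with a bias–variance decomposition [11]. The edit distance has neither property. The test needs only a weaker two-population inequality, analogous to monotonicity in mechanism design [12, 13], and our telescoping argument in Lemma 2 is modelled on that field. Axiomatic derivations of counting distances [14] assume additivity along intermediate objects, whereas we derive it. We use two outside results: the Kalton–Roberts theorem [15], with the constant of [16], and a theorem of Danzer and Grünbaum [17].

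Section 2 contains the framework and the results, Section 3 gives examples, and Section 4 discusses consequences and limitations. The proofs are in the Appendix.

## 2. Network Theory Framework

Fix a set of nodes with $N$ possible links. A network is a vector in $[0,1]^N$, and $\mathcal B=\{0,1\}^N$ is the set of binary networks. The observations belong to a family $X\subset[0,1]^N$. A *population* is a finitely supported probability law $P$ on $X$, with mean network $M_P$. Links may be dependent. We write $\langle\mu,\varphi\rangle=\sum_x\mu(x)\varphi(x)$.

A *distance* is a continuous pseudometric $d$ on the convex hull of $X$. A *norm distance* has the form $\|y-y'\|$. The *weighted edit distances* are
$$d_w(y,y')=\sum_e w_e|y_e-y'_e|,\qquad w_e\ge0 .$$

Take independent samples of sizes $n_i\ge2$ from populations $P_1,\dots,P_m$, where $m\ge2$ and $n=\sum n_i$. Let $\hat M_i$ be the mean of sample $i$. Let $\bar d_i(y)$ and $\bar d(y)$ be the average distances to $y$ from sample $i$ and from the pooled sample. The statistic of [1] is $T=Z/a$, where $a>0$ is a normalisation and
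$$Z=\sum_{i=1}^m\sqrt{n_i}\left(\frac{n_i}{n_i-1}\,\bar d_i(\hat M_i)-\frac n{n-1}\,\bar d(\hat M_i)\right).$$
Equality of the mean networks is rejected when $T<-t$, for a fixed $t\ge0$.

Suppose that $n_i/n\to\pi_i>0$, and put $\bar P=\sum\pi_iP_i$. By the law of large numbers,
$$\frac Z{\sqrt n}\to\tau:=\sum_i\sqrt{\pi_i}\,\big\langle P_i-\bar P,\ d(\cdot,M_{P_i})\big\rangle\quad\text{almost surely.}$$
If $\tau<0$ and $a=o(\sqrt n)$, the power tends to one. If $\tau>0$, the power tends to zero for every normalisation.

**Definition 1.**

(a) An alternative is *masked* if $\tau>0$.

(b) The *reversal* of two populations is
$$R(P,Q)=\big\langle P-Q,\ d(\cdot,M_P)-d(\cdot,M_Q)\big\rangle .$$
It is the sum of their average distances to their own means, minus the sum of their average distances to each other's means.

(c) The distance $d$ is *monotone on $X$* if $R(P,Q)\le0$ for all populations $P,Q$.

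**Proposition 1.** *Suppose that $d$ is not identically zero on $X\times X$. There is no masked alternative if and only if $\pi_1=\dots=\pi_m$ and $d$ is monotone on $X$.*

### 2.1. Characterising the admissible distances

**Rigidity.** We begin with binary networks.

**Theorem 1.** *Let $X=\mathcal B$.*

*i) Every monotone distance coincides on $\mathcal B\times\mathcal B$ with a weighted edit distance.*

*ii) A distance is monotone if and only if*
$$d(x,y)=b(y)+d_w(x,c(y)),\qquad x\in\mathcal B,\ y\in[0,1]^N,$$
*for some weights $w$, some real function $b$, and some map $c$ of $[0,1]^N$ into itself such that $\sum_ew_e(p_e-q_e)(c_e(p)-c_e(q))\ge0$ for all $p,q$.*

*iii) A norm distance is monotone if and only if it equals $d_w$ with positive weights. In that case, if the $\pi_i$ are equal, $\tau<0$ under every alternative.*

*iv) Let $d$ be a norm distance, and let all groups have the same law, with support $\mathcal B$. For any fixed sample sizes, $\mathbb E(Z)\ge0$, with equality if and only if $d$ is a weighted edit distance.*

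Thus, among norms, consistency and exact centring each single out the weighted edit distances. By i), no other metric on binary networks can be rescued by a different continuous extension to mean networks.

**Stability.** A distance might fail only by a negligible amount, especially in a large network. The next theorem shows that this happens only near the weighted edit distances. Define
$$\Delta(d)=\inf_{w\ge0}\ \max_{x,x'\in\mathcal B}|d(x,x')-d_w(x,x')| .$$

**Theorem 2.** *Let $X=\mathcal B$, let $k\ge1$ be an integer, and suppose that $d(y,y')\le L\|y-y'\|_\infty$ on $[0,1]^N$.*

*i) Suppose that*
$$\Delta(d)>1800\,L\,\frac{1+\log k}{k}.$$
*Then there are populations $P,Q$, each supported on at most five networks, such that the probability of every link differs between them by $1/(2k)$, and $R(P,Q)>L/k^2$.*

*ii) If one group has this law $P$, the other $m-1$ have law $Q$, and all have size $K$, the power is at most $32m\exp\!\big(-K/(32m^2k^4)\big)$.*

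*iii) The order in i) is optimal. For all $N\ge2$ and $k\ge1$ there is a norm distance with $L=8$ and*
$$\Delta(d)\ge L\,\frac{1+\log k}{96k}$$
*for which $R\le L/k^2$ always, and $R\le0$ whenever every link probability differs by at least $1/(2k)$.*

For a norm, $L$ can be taken to be the largest distance between two binary networks. If $\sup R\le\varepsilon L$ with $0<\varepsilon\le1$, then i) with $k=\lfloor\varepsilon^{-1/2}\rfloor$ gives
$$\Delta(d)\le3600\,L\sqrt\varepsilon\,\big(1+\log(1/\varepsilon)\big)$$
for every number of nodes. By iii), neither the square root nor the logarithm can be improved.

**Other families.** Correlation matrices may also be thresholded to a fixed number of links, or left unthresholded.

**Theorem 3.**

*i) If $d$ is monotone on $X$, then $d(x,x')=\Phi(x-x')$ on $X\times X$ for a quadratic form $\Phi$. Conversely, if $X$ is finite, every metric on $X$ of this form extends to a monotone distance.*

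*ii) Let $X$ consist of the binary networks with exactly $\ell$ links, where $2\le\ell\le N-2$. Every monotone distance coincides on $X\times X$ with a weighted edit distance.*

*iii) On $X=[0,1]^N$, only the zero distance is monotone.*

*iv) If a monotone distance separates the points of $X$, then $|X|\le2^N$. Equality requires $X$ to be an affine image of $\mathcal B$.*

**Independent links.** The variance calculation in [1] treats links as independent. Many standard norms fail even under this restriction.

**Theorem 4.** *Let $\|\cdot\|$ be a norm on finitely supported sequences, invariant under permutations and sign changes. Suppose that the norm $\phi(k)$ of a vector of $k$ ones is $o(k)$. For all large $N$ there are populations $P,Q$ on $\mathcal B$, both with independent links, such that $R(P,Q)>0$.*

This covers the $\ell_r$ norms with $1<r\le\infty$. On enough nodes it also covers the Schatten $r$-norms of the adjacency matrix with $1<r\le\infty$, including the spectral norm. Indeed, on networks contained in a fixed matching these are multiples of the $\ell_r$ norms.

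## 3. Examples and Applications

***Example 1 (spectral norm).*** Take two disjoint links on four nodes, so that the spectral distance is the maximum norm. Let $P$ be uniform on $\{00,11\}$ and $Q$ uniform on $\{00,10,01\}$. The link probabilities are $1/2$ and $1/3$, and the average distances are as follows.

| | to $M_P$ | to $M_Q$ |
|---|---|---|
| from $P$ | $1/2$ | $1/2$ |
| from $Q$ | $1/2$ | $5/9$ |

Hence $R=1/18$, and with equal groups the power tends to zero.

***Example 2 (Frobenius norm).*** Take 15 nodes and the Euclidean norm on links. Under $P$ the network has one link, chosen uniformly among 100. Under $Q$ it consists of a different, fixed link with probability $1/4$, and is otherwise empty. Then
$$R=\sqrt{0.99}-\tfrac14\sqrt{17}+\tfrac38-\tfrac3{40}-\tfrac14\sqrt{1.01}>0.012 .$$

***Example 3 (unlabelled networks).*** Suppose that there are at least three nodes and that isomorphic networks are at distance zero. If $d$ is monotone on $\mathcal B$, Theorem 1 applied to one-link networks gives $w_e+w_f=0$ for all $e\ne f$. So $d$ vanishes on binary networks.

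***Example 4 (weighted networks).*** Use the edit distance on one weighted link. Under $P$ the weight is $0$ or $0.6$, and under $Q$ it is $1$ or $0.4$, with probabilities $1/3$ and $2/3$ in both cases. The means are $0.4$ and $0.6$. Each population is at average distance $4/15$ from its own mean and $3/15$ from the other, so $R=2/15$.

***Example 5 (unequal groups).*** Use the edit distance, with all link probabilities equal to $p$ in one group and $q$ in the other. Then
$$\tau=N\sqrt{\pi_1\pi_2}\,(p-q)\big[\sqrt{\pi_2}(1-2p)-\sqrt{\pi_1}(1-2q)\big].$$
If patients have $p=0.2$ and four times as many controls have $q=0.1$, the alternative is masked.

## 4. Discussion

### 4.1. Choice of distance

The simulations in [1] use binary networks, the edit distance and equal groups. Our results show that each of these choices matters. The freedom that remains is to weight the links, for example by anatomical length. To use another geometry one should change the statistic, as in [5, 6], which in general also changes the hypothesis being tested.

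### 4.2. Group sizes

The restriction to equal groups is easily removed. If the factors $\sqrt{n_i}$ in $Z$ are replaced by $n_i/\sqrt n$, the limit $\tau$ becomes $\sum_{i<j}\pi_i\pi_jR(P_i,P_j)$. For the edit distance this is negative under every alternative. The restriction on the distance remains.

### 4.3. Limitations

We have studied the sign and centring of the statistic, and make no claim about its null distribution. The constants in Theorem 2 are too large for practical sample size calculations. Theorem 4 excludes a wide class of norms, but does not classify the distances that work under independent links.

## Appendix

### A1. Proof of Proposition 1

If the $\pi_i$ are equal, then $\tau=m^{-3/2}\sum_{i<j}R(P_i,P_j)$. So a monotone distance has no masked alternative. If $R(P,Q)>0$, then $M_P\neq M_Q$, and $(P,Q,\dots,Q)$ is masked.

If the $\pi_i$ are not all equal, let $\pi_1$ be the smallest. For the populations $(P,Q,\dots,Q)$,
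$$\tau=\alpha\langle P-Q,d(\cdot,M_P)\rangle-\beta\langle P-Q,d(\cdot,M_Q)\rangle,$$
where $\alpha=\sqrt{\pi_1}(1-\pi_1)$ and $\beta=\pi_1\sum_{j>1}\sqrt{\pi_j}$. We have
$$\alpha-\beta=\sqrt{\pi_1}\Big(1-\sum_{j\ge1}\sqrt{\pi_1\pi_j}\Big)>0 .$$
Choose $x,x'\in X$ with $d(x,x')>0$, and put $Q=\delta_x$ and $P=(1-s)\delta_x+s\delta_{x'}$. By continuity, $\tau/s\to(\alpha-\beta)d(x,x')>0$ as $s\downarrow0$. ∎

### A2. Three lemmas

Let $V,A,A'$ be populations with $M_A=M_{A'}$. For $0\le t\le1$, the populations
$$P_t=(1-t)V+tA,\qquad Q_t=(1-t)V+tA'$$
have a common mean $y_t$. Put
$$h(t)=\langle A-A',d(\cdot,y_t)\rangle,\qquad g(t)=\big\langle\tfrac12(A+A')-V,\ d(\cdot,y_t)\big\rangle .$$

**Lemma 1.** *For $0\le s<t\le1$,*
$$\max\{R(P_t,Q_s),R(Q_t,P_s)\}=\frac{t+s}2\,|h(t)-h(s)|+(t-s)\big(g(t)-g(s)\big).$$

*Proof.* The signed measures $P_t-Q_s$ and $Q_t-P_s$ are
$$(t-s)\big(\tfrac12(A+A')-V\big)\pm\tfrac{t+s}2(A-A').$$
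Pair them with $d(\cdot,y_t)-d(\cdot,y_s)$. ∎

**Lemma 2.** *If $d$ is monotone on $X$, then $d(\cdot,y)-d(\cdot,y')$ is affine on $X$ for all $y,y'$ in the convex hull of $X$.*

*Proof.* Fix $0<\epsilon<1$ and divide $[\epsilon,1]$ into $k$ equal intervals. On each interval $[s,t]$, Lemma 1 gives
$$\epsilon|h(t)-h(s)|\le\frac{1-\epsilon}k\big(g(s)-g(t)\big).$$
Summing gives $\epsilon|h(1)-h(\epsilon)|\le|g(\epsilon)-g(1)|/k$. Letting $k\to\infty$ and then $\epsilon\to0$, we obtain $h(0)=h(1)$.

Since $V$ is arbitrary, $\langle A-A',d(\cdot,y)\rangle$ does not depend on $y$. Hence $\varphi=d(\cdot,y)-d(\cdot,y')$ has the same expectation under any two populations with the same mean. The map $M_P\mapsto\langle P,\varphi\rangle$ is therefore well defined. It is affine and extends $\varphi$. ∎

Now let $X=\mathcal B$ and $o=(\frac12,\dots,\frac12)$. A *rectangle* is a quadruple $(u,u';v,v')$ of binary networks with $u+u'=v+v'$. To it we attach
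$$H(y)=d(u,y)+d(u',y)-d(v,y)-d(v',y).$$
Let $\omega$ be the maximum of $|H(z)-H(o)|$ over all rectangles and all $z\in\mathcal B$.

We use the Kalton–Roberts theorem in the form of [16, Theorem 1.1]. If a real function $F$ on the subsets of a finite set satisfies
$$|F(S)+F(S')-F(S\cup S')-F(S\cap S')|\le\gamma\quad\text{for all }S,S',$$
then there are real numbers $\lambda_0$ and $(\lambda_e)$ with $|F(S)-\lambda_0-\sum_{e\in S}\lambda_e|\le13\gamma$ for all $S$.

**Lemma 3.** *Every rectangle has $|H(o)|\le\omega$, and there are weights $w\ge0$ with $|d-d_w|\le112\,\omega$ on $\mathcal B\times\mathcal B$.*

*Proof.* By the triangle inequality,
$$H(u)+H(u')=2d(u,u')-[d(u,v)+d(v,u')]-[d(u,v')+d(v',u')]\le0 .$$
Similarly $H(v)+H(v')\ge0$. Thus $|H(o)|\le\omega$, and $|H(z)|\le\gamma:=2\omega$ for all $z\in\mathcal B$.

Identify networks with sets of links and put $F(S)=d(S,\emptyset)$. Evaluating the rectangle $(S,S';S\cup S',S\cap S')$ at $\emptyset$ shows that the quoted theorem applies to $F$. Write $\lambda(S)=\sum_{e\in S}\lambda_e$. Since $F(\emptyset)=0$, we get $|F-\lambda|\le26\gamma$. Since $F\ge0$, the negative $\lambda_e$ sum to at least $-26\gamma$. So $w_e=\max(\lambda_e,0)$ satisfies
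$$\Big|F(S)-\sum_{e\in S}w_e\Big|\le52\gamma .$$

For $S\subset S'$, evaluate the rectangle $(S',\emptyset;S,S'\setminus S)$ at $\emptyset$ and at $S$. With the triangle inequality, this gives
$$d(S,S')\ge F(S')-F(S)\ge F(S'\setminus S)-\gamma,$$
$$d(S,S')\le d(S,S'\setminus S)-F(S)+\gamma\le F(S'\setminus S)+\gamma .$$

For arbitrary $x,z\in\mathcal B$, the rectangle $(x,z;x\cap z,x\cup z)$ evaluated at $z$ shows that $d(x,z)$ is within $\gamma$ of $d(x\cap z,z)+d(z,x\cup z)$. This sum is within $2\gamma$ of $F(z\setminus x)+F(x\setminus z)$, which is within $\gamma$ of $F(x\triangle z)$. Altogether, $|d(x,z)-d_w(x,z)|\le56\gamma$. ∎

### A3. Proof of Theorem 1

#### A3.1. Proof of i) and ii)

Let $d$ be monotone. By Lemma 2, every $H$ is constant on $[0,1]^N$, so $\omega=0$. Lemma 3 gives i), and also $H\equiv0$.

The identity $H\equiv0$ says that the change in $d(x,y)$ on adding a link $e$ to $x$ does not depend on $x$. By the triangle inequality, this change is at most $w_e$ in absolute value. Write it as $w_e(1-2c_e(y))$ with $c_e(y)\in[0,1]$. Since
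$$|x_e-c_e|=c_e+x_e(1-2c_e)\qquad\text{for }x_e\in\{0,1\},$$
the difference $d(x,y)-d_w(x,c(y))$ does not depend on $x$. This is the representation in ii).

For any distance with such a representation, and populations with means $p$ and $q$,
$$R(P,Q)=-2\sum_ew_e(p_e-q_e)\big(c_e(p)-c_e(q)\big).\tag{A.1}$$
This proves both directions of ii).

#### A3.2. Proof of iii)

By i), a monotone norm satisfies $\|s\|=\sum w_e|s_e|$ for $s\in\{0,\pm1\}^N$, and necessarily $w_e>0$. The triangle inequality gives $\|v\|\le\sum w_e|v_e|$ for all $v$. If $\|v\|_\infty\le1$ and $s$ is the sign vector of $v$, then
$$\|v\|\ge\|s\|-\|s-v\|\ge\sum w_e|v_e| .$$
So $d=d_w$. Conversely, (A.1) gives $R=-2\sum w_e(p_e-q_e)^2$ for $d_w$, which is negative when $p\ne q$.

#### A3.3. Proof of iv)

Let $G_0,G_1,\dots$ be independent with the common law. Put $v_j=G_0-G_j$ and $\mu_k=\mathbb E\|(v_1+\dots+v_k)/k\|$.

By homogeneity, a member of group $i$ is at expected distance $\frac{n_i-1}{n_i}\mu_{n_i-1}$ from $\hat M_i$. A member of another group is at expected distance $\mu_{n_i}$. Therefore
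$$\mathbb E(Z)=\sum_i\sqrt{n_i}\,\frac{n-n_i}{n-1}\,(\mu_{n_i-1}-\mu_{n_i}).$$
For $k\ge2$ the triangle inequality gives
$$\Big\|\frac1k\sum_{j=1}^kv_j\Big\|\le\frac1k\sum_{l=1}^k\Big\|\frac1{k-1}\sum_{j\ne l}v_j\Big\| .\tag{A.2}$$
Hence $\mu_k\le\mu_{k-1}$ and $\mathbb E(Z)\ge0$.

If $\mathbb E(Z)=0$, then (A.2) with $k=n_1$ is an equality for all values of $G_0,\dots,G_k$, because the law has full support. Taking $v_j=0$ for $j\ge3$ gives $\|v_1+v_2\|=\|v_1\|+\|v_2\|$. Any two vectors in $\{0,\pm1\}^N$ with disjoint supports occur as $v_1,v_2$. So $\|s\|=\sum w_e|s_e|$ on $\{0,\pm1\}^N$, and $d=d_w$ as in A3.2.

Conversely, $d_w(x,\cdot)$ is affine on $[0,1]^N$ for binary $x$, so $\mu_k$ does not depend on $k$. ∎

### A4. Proof of Theorem 2

#### A4.1. Proof of i)

Rescale so that $L=1$, and suppose that no such $P,Q$ exist. Fix a rectangle and $z\in\mathcal B$. In Lemma 1 take $V=\delta_z$ and
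$$A=\tfrac14(\delta_u+\delta_{u'}+\delta_{1-u}+\delta_{1-u'}),\qquad A'=\tfrac14(\delta_v+\delta_{v'}+\delta_{1-u}+\delta_{1-u'}).$$
Both have mean $o$, and $h(t)=H(y_t)/4$. Each of $P_t,Q_t$ is supported on at most five networks. Every coordinate of $y_t-y_s$ has absolute value $(t-s)/2$, so $|g(t)-g(s)|\le t-s$.

Take $t=j/k$ and $s=(j-1)/k$. By assumption both reversals in Lemma 1 are at most $1/k^2$, so
$$|H(y_{j/k})-H(y_{(j-1)/k})|\le\frac{16}{k(2j-1)} .$$
Summing over $j=1,\dots,k$ gives $\omega\le16(1+\log k)/k$. By Lemma 3, $\Delta(d)\le1792(1+\log k)/k$, a contradiction.

#### A4.2. Proof of ii)

Again take $L=1$, and let $\hat P_i$ be the empirical laws. Since $0\le d\le1$,
$$\frac Z{\sqrt K}\ge\frac1m\sum_{i<j}R(\hat P_i,\hat P_j)-\frac1{K-1}.$$

Put $\theta=1/(4mk^2)$, and suppose that $\|\hat P_i-P_i\|_1\le\theta$ for all $i$. Then $\|\hat M_i-M_{P_i}\|_\infty\le\theta/2$. In the definition of $R$, replacing the two laws changes the value by at most $2\theta$, and so does replacing the two means. Hence, for $K>4k^2$,
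$$\frac Z{\sqrt K}\ge\frac{m-1}{mk^2}-2(m-1)\theta-\frac1{K-1}\ge\frac1{4k^2}-\frac1{K-1}\ge0,$$
and the test does not reject.

Hoeffding's inequality, applied to the at most 32 subsets of each support, gives
$$\mathbb P\big(\|\hat P_i-P_i\|_1>\theta\big)\le32e^{-K\theta^2/2}.$$
A union bound over the groups proves the claim. For $K\le4k^2$ the stated bound exceeds one.

#### A4.3. Proof of iii)

Let $\eta=1/(4k)$ and define
$$\|v\|=3|v_1|+3|v_2|+\frac1N\sum_{e>2}|v_e|+\int_\eta^1\max(s|v_1|,|v_2|)\,\frac\eta{s^2}\,ds .$$
This is a norm, and $\|v\|\le8\|v\|_\infty$. For the first two unit vectors,
$$\|\mathbf e_1\|+\|\mathbf e_2\|-\|\mathbf e_1+\mathbf e_2\|=\eta\log(1/\eta).$$
The same combination vanishes for every $d_w$. Hence $\Delta(d)\ge\frac13\eta\log(1/\eta)\ge(1+\log k)/(12k)$, as required.

Let $P,Q$ have means $p,q$, and put $D=|p_1-q_1|+|p_2-q_2|$. We claim that
$$R(P,Q)\le D(4\eta-D).\tag{A.3}$$
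This gives $R\le1/(4k^2)$ always, and $R\le0$ when $D\ge1/k$, which are the remaining assertions.

To prove (A.3), write
$$\max(s|x_1-y_1|,|x_2-y_2|)=|x_2-y_2|+r_s(x,y),\qquad r_s(x,y)=(s|x_1-y_1|-|x_2-y_2|)_+ .$$
The reversal is linear in $d$. By (A.1), the weighted edit terms contribute at most $-6\sum_{e\le2}(p_e-q_e)^2\le-3D^2$.

It remains to bound the contribution of the $r_s$. Let $\beta=\min(p_2,q_2,1-p_2,1-q_2)$. Complementing link 2 if necessary, assume $\beta=\min(p_2,q_2)$. On $\mathcal B$, the function $r_s(\cdot,p)-r_s(\cdot,q)$ is bounded by $D$ in absolute value, and it vanishes if $s\le\beta$.

Let $\nu$ be the marginal of $P-Q$ on links 1 and 2. Then
$$|\nu(01)|+|\nu(11)|\le p_2+q_2=2\beta+|p_2-q_2| .$$
Also $\nu(10)=p_1-q_1-\nu(11)$ and $\nu(00)=q_1-p_1-\nu(01)$. So $\|\nu\|_1\le4\beta+2D$, and the $r_s$ contribute at most
$$D(4\beta+2D)\int_{\max(\beta,\eta)}^1\frac\eta{s^2}\,ds\le\frac{D(4\beta+2D)\,\eta}{\max(\beta,\eta)}\le4\eta D+2D^2 .$$
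Adding the two contributions gives (A.3). ∎

### A5. Proof of Theorem 3

#### A5.1. Proof of i)

Let $\mu,\nu$ be finitely supported signed measures on $X$ with total mass zero and first moments $u,v$. Put
$$\Gamma(u,v)=-\tfrac12\sum_{x,x'}\mu(x)\nu(x')d(x,x').$$
By Lemma 2, $x\mapsto\sum_{x'}\nu(x')d(x,x')$ is affine. So the right side depends on $\mu$ only through $u$ and, by symmetry, on $\nu$ only through $v$. Thus $\Gamma$ is a symmetric bilinear form on the span of $X-X$. Taking $\mu=\nu=\delta_x-\delta_{x'}$ gives $d(x,x')=\Phi(x-x')$, where $\Phi(v)=\Gamma(v,v)$.

Conversely, let $\rho(x,x')=\Phi(x-x')$ be a metric on a finite set $X$ with at least two points, and let $2\theta$ be its smallest positive value. Let $\lambda(y)$ be the probability vector on $X$ that minimises
$$\sum_z\lambda_z\Phi(y-z)+\theta\sum_z\lambda_z^2 .$$
By strict convexity, it is unique and continuous in $y$. For $y=x\in X$ the objective is at least $2\theta(1-\lambda_x)+\theta\lambda_x^2\ge\theta$, and $\delta_x$ attains $\theta$. So $\lambda(x)=\delta_x$.

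Define $d(y,y')$ as the Wasserstein distance, with cost $\rho$, between $\lambda(y)$ and $\lambda(y')$. This continuous pseudometric extends $\rho$, and $d(x,y)=\sum_z\lambda_z(y)\Phi(x-z)$ for $x\in X$. If $G$ has mean $p$, then $\mathbb E\,\Phi(G-z)=\Phi(p-z)+\mathbb E\,\Phi(G-p)$. Therefore
$$R(P,Q)=\sum_z\big(\lambda_z(p)-\lambda_z(q)\big)\big(\Phi(p-z)-\Phi(q-z)\big).$$
Adding the inequalities that express the optimality of $\lambda(p)$ against $\lambda(q)$, and of $\lambda(q)$ against $\lambda(p)$, shows that this is at most zero.

#### A5.2. Proof of ii)

For four distinct links $i,j,k,l$, put $u=\mathbf e_j-\mathbf e_i$ and $v=\mathbf e_l-\mathbf e_k$. Some $x\in X$ contains $i,k$ and omits $j,l$, so $x+u$, $x+v$ and $x+u+v$ belong to $X$. The triangle inequality gives $\Phi(u\pm v)\le\Phi(u)+\Phi(v)$, whence $\Gamma(u,v)=0$.

It follows that $w_i=\Gamma(\mathbf e_i-\mathbf e_j,\mathbf e_i-\mathbf e_k)$, for distinct $i,j,k$, does not depend on $j$ or $k$. Bilinearity gives $\Phi(\mathbf e_i-\mathbf e_j)=w_i+w_j$. These values determine a quadratic form on the hyperplane $\sum v_e=0$, so $\Phi(v)=\sum w_ev_e^2$ there.

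Finally, take $x\in X$ containing $i$ and omitting $j,k$. The triangle inequality from $x-\mathbf e_i+\mathbf e_j$ to $x-\mathbf e_i+\mathbf e_k$ through $x$ gives $w_i\ge0$. Thus $d=d_w$ on $X\times X$.

#### A5.3. Proof of iii) and iv)

If $X$ contains the midpoint of $x$ and $x'$, then i) and the triangle inequality give
$$d(x,x')\le2\Phi\big((x-x')/2\big)=\tfrac12d(x,x').$$
This proves iii).

For iv), take $x\ne x'$ in $X$. The function $z\mapsto d(z,x)-d(z,x')$ is affine on $X$ by Lemma 2. It attains its minimum $-d(x,x')<0$ at $x$ and its maximum $d(x,x')$ at $x'$. So any two points of $X$ lie on distinct parallel supporting hyperplanes of $X$. Danzer and Grünbaum [17] proved that such a subset of $\mathbb R^N$ has at most $2^N$ points, with equality only for the vertex set of a parallelotope. ∎

### A6. Proof of Theorem 4

Normalise $\phi(1)=1$, and let $\psi(k)=\phi(k+1)-\phi(k)\in[0,1]$. A vector of $k+1$ ones is $1/k$ times the sum of its $k+1$ subvectors with $k$ ones. Hence $\psi(k)\le\phi(k)/k\to0$. We can therefore fix $\lambda$ so large that a Poisson variable $\Pi$ with mean $\lambda$ has $\mathbb E\,\psi(\Pi)<1/4$.

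Number the links $0,\dots,J$, where $J=N-1>\lambda$. Under $P$, link 0 is absent and the others are present independently with probability $\lambda/J$. Under $Q$, link 0 is present with probability $1/4$ and the others are absent. Since $\|M_P\|=\lambda\phi(J)/J\to0$,
$$R(P,Q)=\mathbb E_Q\big(\|G-\tfrac14\mathbf e_0\|-\|G\|\big)-\mathbb E_P\big(\|G-\tfrac14\mathbf e_0\|-\|G\|\big)+o(1).$$
The first expectation equals $1/8$. Let $S$ be the number of links of $G$ under $P$. By convexity,
$$\|G-\tfrac14\mathbf e_0\|\le\tfrac34\phi(S)+\tfrac14\phi(S+1),$$
so the second expectation is at most $\mathbb E\,\psi(S)/4$. As $J\to\infty$, $S$ converges in law to $\Pi$. Hence $\liminf R(P,Q)\ge1/16$. ∎
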